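\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{\cal D}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vxi}{{\bm \xi}}
\DeclareMathOperator{\J}{J}

\begin{document}

\title{Fermions near a $C^1$ hard wall: the edge kernel from Schwarz reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the universality of the hard edge kernel for $N$
noninteracting fermions at zero temperature, in a bounded $d$-dimensional box
with a $C^1$ wall. As $N\to\infty$, on the scale of the interparticle
distance, the kernel converges to the bulk kernel minus its mirror image,
uniformly up to the wall. We regard sums of eigenfunctions as harmonic
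functions of $d+1$ variables. The image term then comes from Schwarz
reflection, and the Fermi sphere from the rate of growth in the extra
variable. No propagator, Tauberian theorem or Bessel asymptotics is needed,
and no rate of convergence is obtained. The result extends to smooth
potentials that vary slowly near the wall, and to the grand canonical gas at
temperatures of the order of the Fermi energy.
\end{abstract}

\maketitle

All the spatial correlations of an ideal Fermi gas are determinants of one
kernel. A hard wall depletes the gas in a layer a few interparticle distances
thick, and changes the kernel there. Lacroix-A-Chez-Toine, Le Doussal,
Majumdar and Schehr found that the change is universal: for any smooth wall,
one subtracts from the bulk kernel its mirror image~\cite{LLMS,LLMSlong} (for
$d=1$ see also~\cite{CMV,CMO}). They treated the ball through the asymptotics
of Bessel functions, of their zeros and of spherical harmonics. For other
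shapes they rescaled the Euclidean propagator inside an inverse Laplace
transform, without estimating the error. Rigorous asymptotics with remainder
bounds are known for sufficiently smooth walls, on the
diagonal~\cite{Seeley} and off it~\cite{Ivrii}. They rest on an approximate
real-time propagator and a Tauberian theorem. The classical Euclidean
route~\cite{Kac} is lighter (see~\cite{DL} for a discussion in the case of
soft traps), but it too requires control of a propagator, here up to a curved
wall, and a Tauberian theorem to restore the sharp Fermi cutoff. Finally,
convergence of the rescaled Hamiltonians gives convergence of the
projectors~\cite{BO,Bornemann}, but not by itself that of their kernels.

In this Letter we derive the kernel directly from the eigenvalue equation,
using the mean value inequality and the Fourier transform. Let
$\D\subset\R^d$, $d\ge1$, be a bounded domain with $C^1$ boundary, and set
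$\hbar^2/2m=1$. The Dirichlet problem has a real orthonormal basis of
eigenfunctions, $-\Delta\phi_j=k_j^2\phi_j$ with $0<k_1\le k_2\le\dots\to\infty$.
They are smooth in $\D$, continuous on its closure and zero on the
wall~\cite{GT}, and we extend them by zero to $\R^d$. The ground state kernel
is
\be\label{K}
K_\mu(\x,\y)=\sum_{j\le N}\phi_j(\x)\phi_j(\y)\;,
\ee
where $\mu=k_F^2$ and $k_N\le k_F\le k_{N+1}$. The last level may be partly
filled. The bulk and edge scaling functions are
\begin{align}
K^{\rm b}_d(|\va|)&=\int_{|\vxi|<1}\frac{e^{i\vxi\cdot\va}\,d\vxi}{(2\pi)^d}
=\frac{\J_{d/2}(|\va|)}{(2\pi|\va|)^{d/2}}\;,\label{bulk}\\
K^{\rm e}_d(\va,\vb)&=K^{\rm b}_d(|\va-\vb|)-K^{\rm b}_d(|\va-\vb^T|)\;.
\label{edge}
\end{align}
Here $\va,\vb$ are measured from a point $\x_w$ of the wall, and $\vb^T$ is
the mirror image of $\vb$ in the tangent plane at that point. We prove the
main result of~\cite{LLMS} in the following form.

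\medskip
\noindent{\bf Theorem.} {\it Fix the bounded $C^1$ box $\D$ and $L>0$. As
$N\to\infty$,
\be\label{main}
k_F^{-d}K_\mu\Big(\x_w+\frac{\va}{k_F},\x_w+\frac{\vb}{k_F}\Big)
-K^{\rm e}_d(\va,\vb)\to0\;,
\ee
uniformly in $\x_w\in\partial\D$ and in all $|\va|,|\vb|\le L$ for which both
arguments of $K_\mu$ lie in the closed box. The same holds for varying
bounded $C^1$ boxes if $\D$ and its complement each contain an open ball of
radius $R$ touching the wall at $\x_w$, and $k_FR\to\infty$.}
\medskip

The limits of all correlation functions follow by taking determinants. In
particular, at a distance $z=O(1/k_F)$ from the wall the density is
$\rho_0[F_d(k_Fz)+o(1)]$, with $\rho_0=k_F^dK^{\rm b}_d(0)$ and
$F_d(z)=1-\Gamma(1+\frac d2)z^{-d/2}\J_{d/2}(2z)$. Slowly varying potentials
and finite temperature are treated in the Supplementary Material.

The proof starts from the fact that $\phi_j(\x)e^{\pm k_js}$ is harmonic in
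$(\x,s)$. Occupied states grow in $s$ at rate at most $k_F$, and empty states
decay at rate at least $k_F$. These two bounds survive the limit in which the
wall becomes flat, and there they determine the kernel. The extra variable is
a standard device in the study of nodal sets~\cite{Lin,JL}. The strategy of
extracting a limit of kernels by compactness and identifying it through its
exponential growth, in the manner of Paley and Wiener, was used by Lubinsky
for orthogonal polynomials~\cite{Lubinsky}. Our contribution is to combine
the two, and to apply them to the empty states as well as the occupied ones.

We use three textbook facts~\cite{GT,ABR}. (i) A continuous function which at
each point is at most its mean over all small balls centered there is
subharmonic: the same inequality holds for every closed ball in its domain.
(ii) A locally bounded sequence of harmonic functions has a subsequence
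converging locally uniformly to a harmonic function. (iii) A continuous
function which is odd across a hyperplane, and harmonic off it, is harmonic
(Schwarz reflection).

{\it Flattening the wall.} Take any sequence of data as in the theorem,
indexed by $n$. It is enough to prove \eqref{main} along a subsequence. Move
$\x_w$ to the origin, direct the $x_d$ axis along the inward normal, and
measure lengths in units of $1/k_F$. Call the rescaled box $\D_n$ and its
kernel $K_n$, and keep the notation $\phi_j,k_j$ for its normalized
eigenfunctions and wave numbers. Then
\be\label{fermi}
k_j\le1\quad(j\le N)\;,\qquad k_j\ge1\quad(j>N)\;.
\ee
The geometry enters only through the following property.

\smallskip
\noindent(F) {\it Each compact subset of $\{x_d>0\}$ lies in $\D_n$, and each
compact subset of $\{x_d<0\}$ lies outside $\D_n$, for all large $n$.}
\smallskip

Indeed, in a neighborhood of $\x_w$ of fixed size, a fixed $C^1$ box is the
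region above a graph $x_d=h(\x')$ with $h(\x')=o(|\x'|)$, uniformly in
$\x_w$. Hence the rescaled graph $k_Fh(\x'/k_F)$ tends to zero locally
uniformly. For varying boxes, the two balls of radius $k_FR$ exhaust the two
half-spaces.

Passing to a subsequence, we may assume that the two points converge,
$\va_n\to\va$ and $\vb_n\to\vb$. By (F), $a_d,b_d\ge0$. Since $K^{\rm e}_d$
is continuous, we have to show that
$K_n(\va_n,\vb_n)\to K^{\rm e}_d(\va,\vb)$ along a further subsequence.

{\it Images for harmonic functions.} Write $\|\cdot\|$ for the norm of
$L^2(\R^d)$, and $g^{\rm o}(\x)=g(\x)-g(\x^T)$. If $g$ vanishes for
$x_d\le0$, then $g^{\rm o}$ is its odd extension and
$\|g^{\rm o}\|=\sqrt2\,\|g\|$.

\medskip
\noindent{\bf Lemma.} {\it Assume {\rm (F)} and let $I$ be an open interval.
Let $U_n(\x,s)$ be real and continuous on $\R^d\times I$, harmonic in
$\D_n\times I$ and zero elsewhere, with $\sup_n\|U_n(\cdot,s)\|$ locally
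bounded in $s$. Then a subsequence converges locally uniformly on
$\R^d\times I$. Its limit $U$ vanishes for $x_d\le0$, and $U^{\rm o}$ is
harmonic on $\R^d\times I$.}
\medskip

\noindent{\it Proof.} The function $U_n^2$ satisfies the hypothesis of (i):
in $\D_n\times I$ it is the square of a harmonic function, and elsewhere it
takes its minimum value $0$. So, for every closed ball in $\R^d\times I$,
\be\label{mean}
U_n(q)^2\le\text{mean of $U_n^2$ over $\{|q'-q|\le r\}$}\;.
\ee
The $L^2$ bound therefore makes the sequence locally bounded. By (F) and (ii),
a subsequence converges locally uniformly off the plane $x_d=0$, to a harmonic
function above it and to zero below it.

For a point $p$ of that plane, let
\[
\ell=\limsup_{n\to\infty,\;q\to p}U_n(q)^2<\infty\;.
\]
Suppose $\ell>0$. Then for some $r>0$ and all large $n$ we have
$U_n^2\le\frac32\ell$ within distance $2r$ of $p$. As $n\to\infty$ and
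$q\to p$, the fraction of the ball $\{|q'-q|\le r\}$ that lies in
$\D_n\times I$ tends to $\frac12$, by (F). Thus \eqref{mean} gives
$\ell\le\frac34\ell$, a contradiction. So $\ell=0$ at every $p$. The
convergence is therefore locally uniform across the plane as well, to a
continuous limit that vanishes on it. Now apply (iii). \hfill$\square$

{\it Existence of a limiting kernel.} Put $\rho_n=K_n(\va_n,\va_n)$ and
\be\label{lift}
U_n(\x,s)=\sum_{j\le N}\phi_j(\va_n)\phi_j(\x)\cosh(k_js)\;.
\ee
Then $U_n(\va_n,0)=\rho_n$, while orthonormality and \eqref{fermi} give
$\|U_n(\cdot,s)\|^2\le\rho_n\cosh^2s$. Inequality \eqref{mean} with
$q=(\va_n,0)$ and $r=1$ yields $\rho_n^2\le c_d\,\rho_n$, that is,
\be\label{bound}
\rho_n\le c_d\;,
\ee
with $c_d$ depending only on $d$. The lemma thus applies to \eqref{lift}.
Setting $s=0$, we find a subsequence along which $K_n(\va_n,\cdot)$ converges
locally uniformly to a continuous function $u$. It remains to show that
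$u=K^{\rm e}_d(\va,\cdot)$ on $\{x_d\ge0\}$.

{\it Identification of the limit.} Let $f$ be real and smooth, with compact
support in $\{x_d>0\}$, hence in $\D_n$ for large $n$. Put $f_j=\int f\phi_j$
and choose $N'>N$ with $\sum_{j>N'}f_j^2\le n^{-2}$. Extend the occupied and
the empty parts of $f$ by the finite sums
\begin{align*}
A_n(\x,s)&=\sum_{j\le N}f_j\phi_j(\x)\cosh(k_js)\;,&&s\in\R\;,\\
B_n(\x,s)&=\sum_{N<j\le N'}f_j\phi_j(\x)\,e^{-k_js}\;,&&s>0\;.
\end{align*}
Orthonormality and \eqref{fermi} give
\begin{gather}
\|A_n(\cdot,s)\|\le\|f\|\cosh s\;,\label{grow}\\
\|B_n(\cdot,s)\|\le\|f\|\,e^{-s}\;,\label{decay}\\
\|f-A_n(\cdot,0)-B_n(\cdot,s)\|\le s\|\Delta f\|+1/n\;.\label{sum}
\end{gather}
For \eqref{sum} we used $1-e^{-k_js}\le sk_j^2$ when $k_j\ge1$, and
$k_j^2f_j=-\int\phi_j\Delta f$.

By the lemma, $A_n\to A$ and $B_n\to B$ locally uniformly along a further
subsequence, with $A^{\rm o}$ and $B^{\rm o}$ harmonic. By Fatou's lemma the
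limits obey \eqref{grow}--\eqref{sum}, without the term $1/n$. The Fourier
transform in $\x$ turns Laplace's equation into $\partial_s^2v=|\vxi|^2v$.
(This is legitimate because a harmonic function equals its convolution with a
small radial mollifier, so that all derivatives of $A^{\rm o}$ and
$B^{\rm o}$ are bounded in $L^2(\R^d)$, locally in $s$.) As $A$ is even in
$s$,
\begin{align*}
\widehat{A^{\rm o}}(\vxi,s)&=\alpha(\vxi)\cosh(s|\vxi|)\;,\\
\widehat{B^{\rm o}}(\vxi,s)&=\beta(\vxi)e^{-s|\vxi|}+\gamma(\vxi)e^{s|\vxi|}\;.
\end{align*}
By Plancherel's theorem, \eqref{grow} and \eqref{decay} say that
\[
\alpha\,\frac{\cosh(s|\vxi|)}{\cosh s}\quad\text{and}\quad
\beta e^{s(1-|\vxi|)}+\gamma e^{s(1+|\vxi|)}
\]
stay bounded in $L^2$ as $s\to\infty$. By Fatou's lemma again, almost
everywhere,
\[
\alpha=0\ \text{ for }|\vxi|>1\;,\quad\gamma=0\;,\quad
\beta=0\ \text{ for }|\vxi|<1\;.
\]
Letting $s\to0$ in \eqref{sum} gives $\alpha+\beta=\widehat{f^{\rm o}}$. So
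$\alpha$ equals $\widehat{f^{\rm o}}$ inside the Fermi sphere $|\vxi|=1$ and
vanishes outside it. By \eqref{bulk} and \eqref{edge},
\begin{align*}
A^{\rm o}(\x,0)&=\int K^{\rm b}_d(|\x-\y|)f^{\rm o}(\y)\,d\y\\
&=\int K^{\rm e}_d(\x,\y)f(\y)\,d\y
\end{align*}
for every $\x$, both sides being continuous.

Finally, $\int K_n(\va_n,\y)f(\y)\,d\y=A_n(\va_n,0)$ by definition. The left
side tends to $\int uf$. The right side tends to $A(\va,0)$, which equals
$A^{\rm o}(\va,0)$ since $a_d\ge0$. Therefore
\[
\int u(\y)f(\y)\,d\y=\int K^{\rm e}_d(\va,\y)f(\y)\,d\y\;.
\]
As $f$ is arbitrary, $u=K^{\rm e}_d(\va,\cdot)$ on $\{x_d>0\}$, and by
continuity on its closure. Hence
$K_n(\va_n,\vb_n)\to u(\vb)=K^{\rm e}_d(\va,\vb)$, which proves the theorem.
\hfill$\square$

To conclude, the hard edge kernel at a $C^1$ wall follows from one compactness
lemma and the three inequalities \eqref{grow}--\eqref{sum}. The interval, the
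ball and the general box are covered by the same argument, and the wall need
not have a curvature. Because the proof uses compactness, it gives no error
term, unlike~\cite{Seeley,Ivrii}. The statistics of the farthest fermion and
the wedge kernels of~\cite{LLMS} are separate calculations, which we have not
revisited.

\clearpage
\onecolumngrid

\begin{center}
{\large Supplementary Material for {\it Fermions near a $C^1$ hard wall: the
edge kernel from Schwarz reflection}}
\end{center}

We prove two extensions that were proposed in~\cite{LLMS}. Neither is used in
the main text.

\section{A) Potential inside the box}

Let $H=-\Delta+V$, where $V$ is real, smooth on the closed box, and may depend
on $N$. Let $E_j$ be the Dirichlet levels of $H$, define $K_\mu$ by \eqref{K}
with $E_N\le\mu\le E_{N+1}$, and set $k_F^2=\mu-V(\x_w)$, assumed positive.
Consider a sequence with $k_F\to\infty$ in a fixed $C^1$ box, or with
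$k_FR\to\infty$ as in the theorem. We claim that \eqref{main} still holds,
provided that
\be\label{slow}
\sup\big\{|V(\x)-V(\x_w)|:\ \x\in\D,\ |\x-\x_w|\le M/k_F\big\}=o(k_F^2)
\qquad\text{for every }M>0\;.
\ee
A Lipschitz constant $o(k_F^3)$ on these neighborhoods is enough. This is the
criterion $k_F\gg|\nabla V|^{1/3}$ of~\cite{LLMS}, imposed near $\x_w$. No
uniform bound on $V$ is needed elsewhere.

After rescaling, $(-\Delta+W_n)\phi_j=k_j^2\phi_j$, where
$k_j^2=(E_j-V(\x_w))/k_F^2$ and, by \eqref{slow}, $W_n\to0$ uniformly on
bounded sets. We still have $k_j^2\le1$ for $j\le N$ and $k_j\ge1$ for $j>N$.
If $k_j^2<0$, then $\cosh(k_js)=\cos(|k_j|s)$, whose modulus is again at most
$\cosh s$. All the $L^2$ bounds of the main text therefore hold for large $n$,
with $\|\Delta f\|+\|f\|$ in place of $\|\Delta f\|$ in \eqref{sum}. The one
difference is that $U_n$, $A_n$ and $B_n$ now solve $\Delta_{\x,s}U=W_nU$ in
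the box. This affects two steps.

{\it The mean value inequality.} On any fixed bounded region, $|W_n|\le1$ for
large $n$, so that $\Delta_{\x,s}(U_n^2)\ge-2U_n^2$ inside the box. With one
more variable $t$, the function $e^{2t}U_n(\x,s)^2$ has nonnegative Laplacian
inside the box and vanishes outside. By (i) it is subharmonic over that
region. We use its mean value inequality, on balls centered at $t=0$, in place
of \eqref{mean}. This gives the local bound in the lemma, and \eqref{bound}
with another constant $c_d'$. It also gives $\ell=0$, on taking $r$ so small
that $e^{2t}U_n^2\le\frac32\ell$ within distance $2r$ of $(p,0)$ for large
$n$.

{\it Compactness above the plane.} For $x_d>0$, both $U_n$ and
$\Delta_{\x,s}U_n$ are locally bounded uniformly in $n$. The interior estimate
$|\nabla U(q)|\le C(r^{-1}\sup|U|+r\sup|\Delta U|)$, with suprema over the
ball of radius $r$ about $q$ (Theorem~3.9 of~\cite{GT}), and the
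Arzel\`a--Ascoli theorem replace (ii). Since $W_nU_n\to0$ locally uniformly,
the limit is harmonic in the sense of distributions, hence harmonic.

The conclusion of the lemma is thus unchanged, and so is the rest of the
proof.

\section{B) Finite temperature}

Fix a bounded $C^1$ box, first with $V=0$. The grand canonical kernel at
temperature $T$ and chemical potential $\tilde\mu$ is
\be\label{KT}
K_{T,\tilde\mu}(\x,\y)=\sum_j\frac{\phi_j(\x)\phi_j(\y)}{1+e^{(E_j-\tilde\mu)/T}}
=\int_{\R}\frac{K_{\lambda T}(\x,\y)\,d\lambda}
{4\cosh^2\frac12(\lambda-\tilde\mu/T)}\;,
\ee
where $K_{\lambda T}$ is the kernel \eqref{K} of the levels $E_j\le\lambda T$,
which is zero for $\lambda\le0$. The second equality comes from writing each
Fermi factor as the integral of minus its derivative. In the regime $T\sim\mu$,
by which we mean $T\to\infty$ with $\tilde\mu/T\to\nu\in\R$, we claim that
\be\label{limT}
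T^{-d/2}K_{T,\tilde\mu}\Big(\x_w+\frac{\va}{\sqrt T},\x_w+\frac{\vb}{\sqrt T}\Big)
-\int_0^\infty\frac{\lambda^{d/2}K^{\rm e}_d(\sqrt\lambda\,\va,\sqrt\lambda\,\vb)}
{4\cosh^2\frac12(\lambda-\nu)}\,d\lambda\ \to\ 0\;,
\ee
with the same uniformity as in the theorem.

The proof of \eqref{bound} did not use (F), so that bound holds at every point
and every energy. With the Cauchy--Schwarz inequality it gives
$\sum_{E_j\le\lambda T}|\phi_j(\x)\phi_j(\y)|\le c_d(\lambda T)^{d/2}$ for all
$\lambda>0$. This justifies the exchange of sum and integral in \eqref{KT}.
For each $\lambda>0$, the theorem with $k_F=\sqrt{\lambda T}$ gives the limit
of the rescaled integrand, which is bounded by a constant times
$\lambda^{d/2}e^{-\lambda}$. Dominated convergence, along any sequence of
admissible $\x_w,\va,\vb$, proves \eqref{limT}.

The limit \eqref{limT} also holds with a potential as in Section~A, if
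energies are measured from $V(\x_w)$ and \eqref{slow} is assumed with
$\sqrt T$ in place of $k_F$. For $\lambda>0$, Section~A gives the limit of the
integrand. For large $T$ it also gives
$K_{\lambda T}(\x,\x)\le c_d'(\lambda T)^{d/2}$ at the two points considered,
for all $\lambda\ge1$. Since $K_{\lambda T}(\x,\x)$ increases with $\lambda$,
we get the dominating bound
$T^{-d/2}|K_{\lambda T}(\x,\y)|\le c_d'\max(1,\lambda)^{d/2}$ for all real
$\lambda$. For $\lambda\le0$, comparison with $K_{\epsilon T}$ on the diagonal
gives $\limsup T^{-d/2}|K_{\lambda T}(\x,\y)|\le c_d'\epsilon^{d/2}$ for every
$\epsilon>0$. So negative $\lambda$ do not contribute, and dominated
convergence applies as before.

\end{document}
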